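\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{trainingrule}[theorem]{Training Rule}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\NN}{f_{\mathsf{NN}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The Training Distribution Can Supply the Learning Algorithm}}
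\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the DS-PAC model of Medvedev et al., a learner trains on a shifted input distribution that is chosen without knowledge of the target. For an unrestricted learner, this model has the power of non-adaptive membership queries. They ask how much of that power remains when the learner must be SGD on a neural network. We show that all of it remains, on the Boolean cube and for any known rate of label noise. We fix one dense residual network with SwiGLU units, initialized with independent Gaussians and zeros, and train all its weights by two steps of minibatch SGD. For every polynomial-time non-adaptive learner, we construct a target-independent training distribution on which this network matches that learner. The algorithm is encoded in the probabilities of the unlabeled inputs, and the encoding works whatever labels those inputs receive. In particular, SGD learns noisy DNFs, decision trees and Fourier-sparse functions under a randomized shift, and juntas under a deterministic one.
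\end{abstract}

\section{Introduction}

Suppose that we want a predictor for a target $f$ under a distribution $\cD$, and that the network and the optimizer have already been fixed. The only choice left to us is the distribution $\cD'$ of the training inputs, which will then be labeled by $f$. How much have we lost by giving up the choice of algorithm?

Medvedev, Attias, Cornacchia, Misiakiewicz, Vardi and Srebro \cite{pds} formalized this situation as \emph{positive distribution shift} (PDS). In their f-PDS model, $\cD'$ may depend on $f$, and so it can simply spell out a description of $f$. Their DS-PAC model rules this out: $\cD'$ may depend on $\cD$ and on the hypothesis class, but not on the target. The shift may be deterministic (D-DS-PAC) or drawn from a meta-distribution (R-DS-PAC). They show that R-DS-PAC with an arbitrary algorithm is equivalent to learning with non-adaptive membership queries (NA-MQ). With gradient descent they obtain parities and juntas of constant size, each by a separate layerwise analysis. The first open direction in their Section~6 asks whether other NA-MQ learnable classes, such as decision trees, are DS-PAC learnable by SGD on a neural network.

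We answer this for all such classes at once. \emph{A single randomly initialized network, trained by a single rule, matches every polynomial-time non-adaptive learner under a suitable target-independent shift.} Gradient descent was known to simulate any learner if that learner is wired into the network by hand \cite{as20,akmss21}. Our network is dense, its initialization is rotation invariant, and it is the same for all learners with a given running time. The learner is supplied by the input distribution.

The difficulty is that the designer of $\cD'$ does not know any label. At the start of training, an example contributes to the gradient with a sign equal to its label. It therefore seems that every instruction placed in the data could be reversed by the target. Section~\ref{sec:warm} explains why the second gradient step escapes this problem.

\paragraph{Setup.} The domain is $\cX=\{\pm1\}^d$, and $\hat x=x/\sqrt d$. A target is a function $f:\cX\to\{\pm1\}$. A training example is a pair $(x,y)$, where $x\sim\cD'$ and $y$ is $f(x)$ flipped independently with a known probability $\eta<1/2$. We write $\err(h)=\Pr_{x\sim\cD}[h(x)\ne f(x)]$, so the risk under noisy labels is $\eta+(1-2\eta)\err(h)$. Size parameters, $1/\varepsilon$ and $1/(1-2\eta)$ may be arbitrary polynomials in $d$. As in \cite[Theorem~5.3]{pds}, the shift may depend on the accuracy $\varepsilon$.

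\paragraph{Scope.} Our theorem identifies what SGD can learn under a shift. It is not a description of ordinary training. It uses two steps with large batches. The initialization variances depend on the layer and are tuned, with gate weights small enough that the gates are nearly linear. The polynomials involved are large. On the other hand, no layer is frozen, all weights share one step size, and there is no regularizer, auxiliary label or padding of the input.

\section{Warm-Up: The Second Gradient Step Does Not Need the Labels}\label{sec:warm}

Consider a network that embeds $x$ as $e(x)$, passes it through residual blocks, and ends with a wide head. The output matrices of the blocks and the final readout start at zero. Suppose that the features of the head have a kernel $K$ so sharply peaked that distinct training points do not interact.

The first step on the square loss changes only the readout, and it memorizes the data. The head becomes
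\[
F(h)=\sum_v\lambda_v f(v)K(\ip{e(v)}{h}),\qquad F(e(v))=\lambda_vf(v),
\]
where $\lambda_v$ is proportional to $\cD'(v)$. In the second step, the residual at $v$ is $(1-\lambda_v)f(v)$. The vector propagated back into the blocks is $\nabla F(e(v))$, which is proportional to $\lambda_vf(v)e(v)$. The update uses the product of these two quantities, and $f(v)^2=1$. A block whose features have kernel $\kappa$ thus becomes
\begin{equation}\label{eq:warm}
h\longmapsto h+\sum_v\omega_v\,\kappa(\ip{e(v)}{h})\,e(v),\qquad \omega_v\propto\lambda_v^2(1-\lambda_v).
\end{equation}
The labels have cancelled. Moreover, $\omega_v$ is positive if the first step undershoots at $v$ and negative if it overshoots. By perturbing the probabilities around $\lambda_v=1$, the designer can set arbitrary signed weights without knowing $f$.

The network must still have access to the labels. For this we add a small constant to $K$. It shifts all predictions by a multiple of $Y=\sum_vf(v)$, and so it adds a small multiple of $Yf(v)$ to $\omega_v$. If the support has odd size, then $Y\neq0$. Each weight now consists of a part chosen by the designer and a faint part that records a label, up to a common sign. It remains to choose the first part so that iterating \eqref{eq:warm} reads the second part and runs the learner on it.

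\section{One Network Runs Every Non-Adaptive Procedure}\label{sec:main}

Fix a $C^2$ activation $\sigma$ with $\sigma(0)=0$, $\sigma'(0)\ne0$ and $\sigma''$ bounded. A \emph{gated layer} is a map $h\mapsto\sigma(Wh+b)\odot(W'h+b')$ with dense matrices. Taking $\sigma$ to be SiLU or GELU gives the SwiGLU and GEGLU layers \cite{glu}. A \emph{gated MLP} is a composition of gated layers.

\begin{trainingrule}[SGD on a Gated Residual Network]\label{rule}
The network is
\[
h_0=Ex+U\phi_0(x),\qquad h_l=h_{l-1}+V_l\,\phi_l(h_{l-1})\quad(1\le l\le L),\qquad \NN(x)=\ip{a}{\phi_{L+1}(h_L)},
\]
where each $\phi_l$ is a gated MLP. Initially $V_1,\dots,V_L$ and $a$ are zero, as in \cite{fixup}. All other entries are independent centered Gaussians, with one variance (possibly zero) for each matrix or bias vector. We take two steps of SGD on the loss $\frac12(\NN(x)-y)^2$. Each step uses a fresh i.i.d.\ batch and updates all parameters with the same step size $\tau$. The prediction is $\sign \NN(x)$.
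\end{trainingrule}

Negating all training labels negates the trained network. We therefore describe learners in a form that has the same symmetry. Section~\ref{sec:dspac} shows that this costs nothing.

\begin{definition}[Non-Adaptive Procedure]\label{def:proc}
A \emph{procedure of size $s$} consists of distinct queries $q_1,\dots,q_s\in\cX$ and a Boolean circuit $\Pi:\cX\times\{\pm1\}^s\to[s]$ with at most $s$ gates. Its prediction for the target $f$ is
\[
\Pi^f(x)=f(q_j),\qquad\text{where } j=\Pi\big(x,(f(q_1)f(q_i))_{i\le s}\big).
\]
\end{definition}

In words, the circuit sees the test point and which queries have equal labels. It then names a query whose label should be copied.

\begin{theorem}[The Input Distribution Can Program SGD]\label{thm:main}
For every integer $c\ge1$ there is a constant $C$ such that the following holds for all large $d$ and all $\eta\le\frac12-d^{-c}$. There are hyperparameters for Training Rule~\ref{rule}, depending only on $d,c,\eta$ and $\sigma$, with network size and batch size at most $d^C$, and with step size and nonzero variances in $[d^{-C},d^C]$, that have this property.

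For every procedure of size $d^c$ there is a distribution $\cD'$ on $\cX$ such that, for \textbf{every} $f:\cX\to\{\pm1\}$, training on $\cD'$ with labels from $f$ at noise rate $\eta$ gives
\[
\Pr\big[\,\sign\NN(x)=\Pi^f(x)\text{ for all }x\in\cX\,\big]\ge1-2^{-d}.
\]
The support of $\cD'$ depends only on the queries, and on this support $\cD'$ is uniform up to a factor $1\pm1/d$.
\end{theorem}

The order of the quantifiers is the content of the theorem: first the network, then the procedure and its distribution, and only then the target. The procedure may use far more than $d$ bits of memory, and its queries may lie anywhere in the cube, including next to one another.

\paragraph{Proof outline.} After the first block, the residual blocks alternate between constant depth and depth $O(\log d)$. Their kernels have low and high degree respectively, so they read the same weights $\omega$ in different ways. A shallow block sees essentially only the low-order moments of $\omega$. We choose these moments so that the block advances an error-correcting finite controller, held in the $d$ linear coordinates of the residual stream. A deep block acts only when the stream points at a training point $v$. It then subtracts $e(v)$ and leaves a small remainder, whose sign the controller amplifies.

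Depending on the weight of $v$, the remainder reveals the label of $v$, the value of $\ip vx$, or the number of earlier visits to $v$. The last of these turns training points into memory cells. With this memory the controller evaluates $\Pi$. It finally moves the stream to $q_j$, where the head returns the memorized label. Appendix~\ref{app:machine} constructs the weights, and Appendix~\ref{app:net} shows that SGD produces them.

A procedure may also ignore the labels and compute a fixed function. This special case gives target-dependent universality, and answers \cite[Open Question~3.3]{pds} for the networks of Training Rule~\ref{rule}.

\begin{corollary}[Circuits are f-PDS Learnable from Random Initialization]\label{cor:fpds}
Every function with a circuit of polynomial size is f-PDS learnable with label noise by Training Rule~\ref{rule} in polynomial time. The trained network is correct on all of $\cX$ with probability at least $1-2^{-d}$.
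\end{corollary}

\section{DS-PAC with SGD and Membership Queries}\label{sec:dspac}

An NA-MQ learner \cite[Definition~5.1]{pds} draws a list of points from a law that may depend on $\cD$, receives their labels, and outputs a hypothesis. Samples from $\cD$ can be included in the list. We call the learner polynomial-time if the hypothesis can be computed and evaluated in polynomial time from the labeled list. In the next theorem, $\cF=\cH$ is the realizable case. Taking $\cF$ to be all Boolean functions gives the agnostic case with a deterministic target.

\begin{theorem}[NA-MQ $\to$ R-DS-PAC with SGD]\label{thm:dspac}
Suppose that a polynomial-time NA-MQ learner, given noiseless labels, achieves $\E\,\err(\hat h)\le\inf_{h\in\cH}\err(h)+\varepsilon$ under $\cD$ for every $f\in\cF$. Then there is a meta-distribution $\cM$, independent of $f$, such that Training Rule~\ref{rule}, run in polynomial time on $\cD'\sim\cM$ with label noise $\eta$, achieves
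\[
\E\,\err(\sign\NN)\le\inf_{h\in\cH}\err(h)+2\varepsilon\qquad\text{for every }f\in\cF .
\]
The hyperparameters depend on the learner only through a bound on its running time.

Suppose further that $\cH$ contains the constants and is closed under negation, and that the learner is deterministic and identifies every $f\in\cH$ exactly from a fixed list. Then one distribution $\cD'$ serves all $\cD$ and all $f\in\cH$, and $\sign\NN=f$ with probability at least $1-2^{-d}$.
\end{theorem}

Conversely, any R-DS-PAC learner gives an NA-MQ learner, which draws the training inputs and queries them \cite[Section~5]{pds}. So requiring the R-DS-PAC learner to be Training Rule~\ref{rule} does not change which classes are learnable in polynomial time. Known query algorithms now give the following.

\begin{corollary}[Classes that SGD Learns under a Target-Independent Shift]\label{cor:classes}
With label noise and in polynomial time, Training Rule~\ref{rule}
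\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item R-DS-PAC learns decision trees of depth $O(\log d)$ under every distribution;
\item R-DS-PAC learns polynomial-size DNFs, and Boolean functions with polynomially many nonzero Fourier coefficients, under the uniform distribution;
\item D-DS-PAC learns $O(\log d)$-juntas under every distribution.
\end{enumerate}
\end{corollary}

Each of the three items is posed as a question in \cite[Sections~5 and~6]{pds}. The proofs of Theorem~\ref{thm:dspac} and of both corollaries are in Appendix~\ref{app:learn}.

\section{Summary and Open Questions}

With a known noise rate, the hierarchy of \cite{pds} can be extended to
\[
\text{R-DS-PAC with SGD}\ \leftrightarrow\ \text{R-DS-PAC}\ \leftrightarrow\ \text{NA-MQ}.
\]
Table~\ref{tab} lists the consequences for specific classes. The result also bears on the choice of definitions. The two safeguards proposed in \cite{pds} against coding tricks are to make the shift independent of the target and to train a randomly initialized network by SGD. Even together they leave the data able to specify an arbitrary algorithm. A definition meant to exclude this needs some further restriction, for instance robustness to small changes of $\cD'$ or of the hyperparameters.

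\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Class} & \textbf{Gradient descent in \cite{pds}} & \textbf{Training Rule~\ref{rule}}\\
\midrule
$k$-juntas & R-DS-PAC, layerwise, $k=O(1)$, uniform & D-DS-PAC, $k=O(\log d)$\\
Log-depth decision trees & open & R-DS-PAC\\
DNFs, sparse functions (uniform) & open & R-DS-PAC\\
Any NA-MQ learnable class & open & R-DS-PAC\\
Polynomial-size circuits & f-PDS, hand-wired network & f-PDS\\
\bottomrule
\end{tabular}
\caption{Polynomial-time learnability with label noise.}\label{tab}
\end{table}

Our proof leaves the following questions open.
\begin{itemize}[leftmargin=1em,itemsep=1pt,topsep=2pt]
\item \emph{Does the equivalence hold for ReLU networks with their usual initialization?} We rely on the polynomial kernels of gated layers.
\item \emph{Does it hold for small steps and any sufficiently late stopping time?} We make no claim about iterates after the second.
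\item \emph{Can the noise rate be unknown, or depend on the input?} The cancellation in Section~\ref{sec:warm} uses that $\E[y\mid x]^2$ is a known constant.
\end{itemize}

\appendix

\section{Additional Related Work}

\paragraph{Simulation by gradient descent.} The closest results are those of Abbe and Sandon \cite{as20} and Abbe et al.\ \cite{akmss21}. They compile a learning algorithm into a network and its initialization, and \cite[Theorem~3.2]{pds} applies their compiler to a decoder. Daniely \cite{daniely26} shows that layerwise training of a residual network with zero-initialized output matrices learns hierarchical models, which can express any circuit when intermediate labels are supplied. We use only the label of the target. Barzilai \cite{barzilai} and Chen, Liang and Wang \cite{clw} give particular classes that natural gradient methods learn under every distribution and that fixed features cannot represent efficiently.

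\paragraph{Helpful data.} Biased or correlated inputs are known to help gradient descent on parities \cite{dm20} and juntas \cite{cmm25,cmm26}. Tsilivis et al.\ \cite{internal} relate PDS to the internalization of hints. Wu et al.\ \cite{meta} show empirically that optimized training data can instill prescribed behavior in a model. Coding tricks between a teacher and a learner are a classical concern \cite{gm96}. In these last two settings the designer knows the behavior to be taught, whereas our designer knows only an algorithm.

\paragraph{Techniques.} We use the standard description of wide random networks by composed kernels \cite{dfs16}. Analyses of a few large gradient steps are common in work on feature learning \cite{dls22}. The update \eqref{eq:warm} has the form of a dense associative memory with signed weights \cite{kh16}. The use of contracting maps to keep an analog simulation accurate appears in \cite{gcb05}, and hand-built networks that act as programmable computers appear in \cite{looped}.

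\section{Programming with Signed Weights}\label{app:machine}

This appendix analyzes an idealized form of \eqref{eq:warm}. Fix $c$, put $s=d^c$, and let $d$ be large. Every parameter below is bounded by a polynomial in $d$, and so is its inverse. These polynomials never depend on the procedure or on $f$. The parameters are chosen in the order
\[
r,\quad L,\quad\delta,\quad g,\quad p,\quad\Lambda,\quad\vartheta,\quad\beta,\quad\alpha .
\]
The notation $O^*(\cdot)$ hides polynomial factors that are \emph{fixed before $\alpha$}. We take $\alpha=d^{-C'}$ with $C'$ a sufficiently large constant. Thus $O^*(\alpha)$ is negligible compared with any inverse polynomial fixed earlier. We put $\gamma=\alpha^4$.

Let $r\in[d^2,2d^2)$ be a power of two, and let $k(u)=\big(\frac{1+u}2\big)^r$. Then
\begin{equation}\label{eq:tail}
|k(u)|+|k'(u)|\le e^{-\Omega(d)}\qquad\text{for }-2\le u\le1-1/d .
\end{equation}
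Let $\psi$ be the $p$-fold composition of $t\mapsto t+t^2/\beta$, where $p$ will be a constant. With $J=2^p$ we have $\psi(t)=\sum_{i=1}^Ja_i\beta^{1-i}t^i$. The $a_i$ are positive integers that depend only on $p$, and $a_1=1$. The kernels of the $L$ steps are
\begin{equation}\label{eq:kernels}
\kappa_1(u)=du+\delta\sqrt d,\qquad
\kappa_l(u)=\begin{cases}\delta\sqrt d\,\psi(\sqrt d\,u/\delta)&l\text{ even (\emph{control} steps)},\\ 2\alpha^{-7}k(u)&l\ge3\text{ odd (\emph{lookup} steps)}.\end{cases}
\end{equation}

\begin{definition}[Run]\label{def:run}
Let $\Omega\subseteq\cX$, $\tilde\omega\in\R^\Omega$ and $x\in\cX$. A \emph{run} has a state $(z,w)\in\R^d\times\R^\Omega$, which starts at $z=\hat x/\delta$ and $w_v=\one[v=x]$. Step $l=1,\dots,L$ receives arbitrary \emph{readings} $u_v$ that satisfy $|u_v-\delta\ip{\hat v}z-\gamma w_v|\le\alpha^6$. It then performs
\[
z\leftarrow z+\delta^{-1}\sum_{v\in\Omega}\tilde\omega_v\kappa_l(u_v)\hat v,\qquad w_v\leftarrow w_v+\tilde\omega_v\kappa_l(u_v).
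\]
We call $w_v$ the \emph{content} of $v$.
\end{definition}

\begin{proposition}[Signed Weights Execute Any Procedure]\label{prop:machine}
The parameters, and an odd number $N\le3\alpha^{-2}$, can be chosen from $d$ and $c$ alone so that the following holds. For each procedure of size $s$ there are a set $\Omega$ of size $N$, which contains the queries and depends only on them, and weights $\omega\in[-1,1]^\Omega$ with $\sum_v\omega_v=-1$, that have this property. Let $f$ be any target, let $Y=\sum_{v\in\Omega}f(v)$, and suppose that
\begin{equation}\label{eq:eff}
\big|\tilde\omega_v-\omega_v+\alpha^{10}Yf(v)\big|\le\alpha^{11}\qquad(v\in\Omega).
\end{equation}
Then every run on every $x$ satisfies $\|\delta z\|\le1+\frac1{3r}$ and $\|w\|=O^*(1)$ at all times. It ends with $\delta z=\hat q_j+O^*(\alpha^6)$, where $j$ is the index in Definition~\ref{def:proc}.
\end{proposition}

The rest of this appendix proves the proposition.

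\subsection{A program that only probes points}

We use three disjoint kinds of points, called \emph{cells}. The \emph{query cells} are $q_1,\dots,q_s$. The \emph{input cells} are a point $v_0$ and its neighbors $v_1,\dots,v_d$, where $v_i$ has coordinate $i$ flipped. They can be chosen to avoid the queries because $s(d+1)<2^d$. The \emph{memory cells} are polynomially many further points. A \emph{probe} of a cell $v$ is one of the following operations.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Probe & Allowed on & The outcome is $+$ exactly when\\
\midrule
hit test & an input cell not probed before & $x=v$\\
comparison with $i\in\mathbb Z+\frac12$, $|i|<d$ & an input cell & $\ip vx<i$\\
label test & a query cell & $Yf(v)>0$\\
touch & a memory cell & never\\
read & an unread memory cell, touched $0$ or $2$ times & it was touched $0$ times\\
\bottomrule
\end{tabular}
\end{center}
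A \emph{probe program} is a layered branching program. Each non-final node names a probe and has a successor for each outcome. Each final node names an index in $[s]$.

\begin{lemma}[Procedures are Probe Programs]\label{lem:program}
There is $T=\poly(d)$ such that each procedure of size $s$ has a probe program of polynomial size with the following properties whenever $Y\ne0$. It makes exactly $T$ probes and reaches a final node that names the index $j$ of Definition~\ref{def:proc}. Its first $d+1$ probes are the hit tests. Each later node determines which input cell, if any, equals $x$, and at which earlier nodes input cells were probed.
\end{lemma}

\begin{proof}
The hit tests have $d+2$ possible joint outcomes. For each of them the program continues in a separate copy of the routine below.

The comparisons determine all the numbers $\ip{v_i}x$. These determine $x$, since $\ip{v_0}x-\ip{v_i}x=2(v_0)_ix_i$. The product of the outcomes of the label tests at $q_1$ and $q_i$ is $f(q_1)f(q_i)$. So a circuit of polynomial size and fan-in two computes $j$ from the outcomes of all comparisons and label tests.

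Assign one memory cell to each wire of this circuit, and keep one spare cell. Process the inputs and gates in topological order. Obtain the value of an input by its probe, and the value of a gate by reading its incoming wires. For each outgoing wire, touch its cell twice if the value is $-$, and touch the spare cell twice otherwise. Then merge all paths into one node. At the end, read the $\lceil\log_2s\rceil$ output wires and remember the results in the node.

Every comparison takes place at a merged node, which gives the last property. Extra touches of the spare cell bring the length to a value $T$ that depends only on $d$ and $c$.
\end{proof}

Add unused memory cells so that the total number of cells is odd and depends only on $d$ and $c$. Set
\[
L=2\big(T(2d+2)+d+1\big),\qquad\delta=\frac1{100Ld^2},\qquad
\omega_v=\begin{cases}-\alpha&v\text{ an input cell},\\-\alpha^2&v\text{ a memory cell},\\-\alpha^7&v\text{ a query cell}.\end{cases}
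\]
Note that $\delta\sqrt d\le\frac1{4r}$.

\subsection{The controller}

\paragraph{Clocks.} Give each node $m$ sets $S_{m,0},\dots,S_{m,2d+1}\subseteq\{5,\dots,d\}$, called \emph{clocks}. They have a common constant size $g\ge6$, and distinct clocks satisfy $|S\setminus S'|\ge6$. To obtain them, fix $\lfloor(d-4)/6\rfloor$ disjoint blocks of six coordinates and take distinct unions of $g/6$ blocks. A large enough constant $g$ provides enough unions. Choose $p$ so that $J\ge g+3$. We write $\one_S$ for the indicator vector of $S$, and $S_*$ for the first clock of the initial node.

\paragraph{Thresholds and radii.} We assign to each non-final node $m$, with cell $v$, a threshold $\theta_m$ and a radius $\rho_m\in(0.9,1)$. This is done one layer at a time.

Let $S$ be a clock of a node that comes after the hit tests, and let $v'$ be an input cell. Define the \emph{nominal content} $\bar w_{v'}(S)$ to be $\one[v'=x]$ minus the sum of the radii of the probes of $v'$ made so far. The probe of node $m$ counts as made from clock $S_{m,d+1}$ on. By Lemma~\ref{lem:program}, this number is determined by $S$.

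The threshold $\theta_m$ is $\frac12$ for a hit test, $0$ for a label test, $\frac32$ for a touch, and $-\frac12$ for a read. For a comparison with $i$ it is $\bar w_v(S_{m,0})-\alpha i$. The radius is a solution of
\begin{equation}\label{eq:radius}
\rho_m=2\alpha^{-7}|\omega_v|\,k(u_m^\circ),\qquad u_m^\circ=\rho_m+\delta\ip{\hat v}{\one_{S_{m,d+1}}}+\gamma\theta_m .
\end{equation}
A solution in $(0.9,1)$ exists by continuity. Indeed, $|u_m^\circ-\rho_m|\le\frac1{2r}$. Hence the right side of the first equation is $e^{-\Omega(d)}$ at $\rho_m=0.9$, and it is at least $2(1-\frac1{4r})^r>1$ at $\rho_m=1$.

\paragraph{The ideal potential.} For $A\subseteq[d]$, let $G_A(z)$ be the multilinear polynomial in $(z_i)_{i\in A}$ that equals, on $\{0,1\}^A$, the indicator that at most two coordinates are zero. For a clock $S$ and a vector $o\in\R^d$, define the multilinear polynomial
\[
[S\to o](z)=\sum_{i=1}^do_i\,\big(z_i-\one[i\in S]\big)\,G_{S\setminus\{i\}}(z).
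\]
It has two properties.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt,topsep=2pt]
\item If $z_i=1$ for all $i\in S$, then $G_S$ and all $G_{S\setminus\{i\}}$ equal $1$ at $z$ and have zero gradient and Hessian there. This holds because these derivatives are finite differences over points with at most two zeros. Hence $[S\to o]$ has gradient $o$ and zero Hessian at $z$.
\item If $z$ has at least six zeros in $S$, then these polynomials vanish at $z$ together with their gradients and Hessians. This holds because each monomial of $G_A$ omits at most two variables of $A$, so it contains at least three vanishing variables.
\end{enumerate}

For a node $m$ with cell $v$, let $\bar v\in\R^d$ equal $-v$ on coordinates $1,\dots,4$ and zero elsewhere. Put
\[
Q_m(z)=\frac12\sum_{1\le i<i'\le4}\bar v_i\bar v_{i'}z_iz_{i'}-\frac12\prod_{i=1}^4\bar v_iz_i .
\]
Write $S_i=S_{m,i}$, and let $S^\pm$ be the first clocks of the two successors of $m$. Let $P_0$ be the sum over all non-final nodes of the following terms.
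\[
\begin{array}{ll}
\text{wait, for }0\le i<d: & [S_i\to\one_{S_{i+1}}]\\[2pt]
\text{address:} & [S_d\to\rho_m\hat v/\delta+\one_{S_{d+1}}]\\[2pt]
\text{amplify, for }d<i\le2d: & [S_i\to\one_{S_{i+1}}]+G_{S_i}Q_m\\[2pt]
\text{branch:} & \frac{1+\bar v_1z_1}2[S_{2d+1}\to\one_{S^+}]+\frac{1-\bar v_1z_1}2[S_{2d+1}\to\one_{S^-}]
\end{array}
\]
For a final node that names $j$, add the wait terms and the term $[S_d\to\hat q_j/\delta]$.

The polynomial $P_0$ is multilinear, and its monomials have degrees between $3$ and $g+4$. By (G2), at a point $\one_S+t\bar v$ only the term of the clock $S$ contributes to its gradient and Hessian. Call $\{z:\|z\|_\infty\le3\}$ \emph{the box}. Let $\Lambda=\poly(d)\ge1$ bound the sum of the absolute coefficients of $P_0$ and the norms of its first three derivatives on the box, for all programs and all radii in $[0,1]$. Put $\vartheta=1/(10^4d\Lambda^2)$.

\paragraph{From the potential to moments.} For $R\subseteq[d]$ let $\chi_R(v)=\prod_{i\in R}v_i$. The map
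\[
\Psi(z)=z+\sum_{v\in\Omega}\omega_v\,\psi(\ip vz)\,v
\]
is a control step with exact weights, exact readings and zero contents. It depends on $\omega$ only through the moments $M_R=\sum_v\omega_v\chi_R(v)$ with $|R|\le J+1$. At the clock $S$, the nominal contents of the input cells add to it the known vector
\[
B_S=\sum_{v\text{ input cell}}\omega_v\Big[\psi\big(\ip v{\one_S}+\sqrt d\,\gamma\bar w_v(S)/\delta\big)-\psi\big(\ip v{\one_S}\big)\Big]v=O^*(\alpha^5).
\]
For the clocks of the hit tests we put $B_S=0$.

\begin{lemma}[Moments Realize the Controller]\label{lem:moments}
If $\beta=\poly(d)$ is large enough, there are values $M_R=O^*(1)$, for $|R|\le J+1$, with these properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $M_\emptyset=-1$, $M_{\{i\}}=\one[i\in S_*]$, and $M_R=0$ for $|R|=2$.
\item For every clock $S$, the map $\Psi+B_S-\nabla P_0$ vanishes at $\one_S$ and is $\frac\vartheta2$-Lipschitz on the box.
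\end{enumerate}
\end{lemma}

\begin{proof}
Take any multilinear $P=\sum_{3\le|R|\le J+1}P_R\prod_{i\in R}z_i$. Fix the moments of order at most two by (a), and set the others to
\[
M_R=\frac{\beta^{|R|-2}P_R}{a_{|R|-1}\,(|R|-1)!}.
\]
Expanding $\psi$ gives
\[
\Psi(z)_{i_0}=z_{i_0}+\sum_{n=1}^Ja_n\beta^{1-n}\sum_{i_1,\dots,i_n}z_{i_1}\cdots z_{i_n}\,M_{\{i_0\}\triangle\{i_1\}\triangle\cdots\triangle\{i_n\}} .
\]
The terms in which $i_0,\dots,i_n$ are distinct add up to $\partial_{i_0}P(z)$. The term with $n=1$ and $i_1=i_0$ cancels $z_{i_0}$. Every other term has $n\ge2$ and involves a moment of order at most $n-1$, so it carries a negative power of $\beta$. Thus $\Psi=\nabla P+\mathcal R(P)$, where $\mathcal R$ is affine in $P$. In the $C^1$ norm on the box, both its constant part and its linear part have norm at most $\poly(d)/\beta$. Here and below the polynomial is fixed before $\beta$.

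Now take $P=P_0+\sum_S[S\to o_S]$. By (G1) and (G2), the vanishing required in (b) is the system
\[
o_S=-B_S-\mathcal R(P)(\one_S)\qquad\text{for all clocks }S.
\]
For large $\beta$ the right side is a contraction in $(o_S)_S$. Since $\alpha$ is chosen after $\beta$, we have $\|B_S\|\le1/\beta$. So the system has a solution of norm at most $\poly(d)/\beta$. For this solution $\Psi-\nabla P_0$ has Lipschitz constant at most $\poly(d)/\beta\le\vartheta/2$ on the box.
\end{proof}

\paragraph{From moments to weights.} Identify $\cX$ with $\mathbb F_2^d$, and let $N_0\in[\alpha^{-2},2\alpha^{-2})$ be a power of two. A given nontrivial character is constant on a random subspace of size $N_0$ with probability at most $1/N_0$. We may assume that $N_0>(d+1)^{2J+2}$. Then on some such subspace all $\chi_R$ with $1\le|R|\le2J+2$ have mean zero. Let $Z$ be a coset of it that contains no cell, which exists because there are exponentially many cosets. The characters of order at most $J+1$ are orthonormal on $Z$.

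Let $\Omega$ consist of $Z$ and the cells. Its size $N$ is odd and at most $3\alpha^{-2}$, so $1\le|Y|\le3\alpha^{-2}$. For $v\in Z$ put
\[
\omega_v=\frac1{N_0}\sum_{|R|\le J+1}\Big(M_R-\sum_{v'\text{ cell}}\omega_{v'}\chi_R(v')\Big)\chi_R(v)=O^*(\alpha^2).
\]
By orthonormality, $\omega$ has exactly the moments of Lemma~\ref{lem:moments}. In particular $\sum_v\omega_v=-1$.

\subsection{Analysis of a run}

After step 1, the run spends $2d+2$ control steps on each probe: $d$ to wait, one to address, $d$ to amplify and one to branch. The probe itself is the lookup step that follows the address step. The run ends with $d+1$ control steps at a final node. We prove by induction on the step that the run follows the program and that the following statements hold.
\begin{enumerate}[label=(I\arabic*),itemsep=1pt,topsep=2pt]
\item Every control step starts in the box.
\item The probe of a node $m$ changes the content of its cell by $-\rho_m+\Delta$. Here $\Delta=O^*(\alpha)$ for a query cell and $\Delta=O^*(\alpha^4)$ for any other cell. All other changes made by lookup steps have size $e^{-\Omega(d)}$.
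\end{enumerate}
By \eqref{eq:eff}, we have $\tilde\omega_v-\omega_v=O(\alpha^8)$ and $\sum_v|\tilde\omega_v-\omega_v|=O(\alpha^6)$. Also $\sum_v|\omega_v|=O^*(1)$.

\paragraph{The first step.} Lemma~\ref{lem:moments}(a) says that $\sum_v\omega_vvv^\top=-I$ and $\sum_v\omega_vv=\one_{S_*}$. So step 1 cancels $\hat x/\delta$ and leaves $z=\one_{S_*}+O^*(\alpha^4)$. It adds $\tilde\omega_v\big(\ip vx+\delta\sqrt d+O^*(\alpha^4)\big)$ to $w_v$. From now on the input is stored in the contents.

\paragraph{The contents.} For $\beta$ large we have $|\psi(t)|\le2|t|$ on $[-4d,4d]$. So a control step that starts in the box changes $w_v$ by at most $8\delta d^{3/2}|\tilde\omega_v|$. All such steps together change it by at most $0.1|\tilde\omega_v|$. Let $\Sigma_v$ be the sum of the radii of the probes of $v$ made so far. Then (I1) and (I2) give
\begin{equation}\label{eq:contents}
w_v=\one[v=x]-\Sigma_v+\begin{cases}-\alpha(\ip vx+\iota_v),\ \ |\iota_v|\le\frac14,&v\text{ an input cell},\\ O^*(\alpha^2)&v\text{ a memory cell or }v\in Z,\\ O^*(\alpha)&v\text{ a query cell}.\end{cases}
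\end{equation}
In particular $\|w\|=O^*(1)$.

\paragraph{One control step.} A control step maps $z$ to
\[
z^+=z+\sum_v\tilde\omega_v\,\psi\big(\ip vz+\sqrt d\,\gamma w_v/\delta+O^*(\alpha^6)\big)v .
\]
Replacing $\tilde\omega$ by $\omega$ and dropping the errors in the readings changes this by $O^*(\alpha^6)$. So does dropping the contents of all points other than input cells, because $\sum|\omega_vw_v|=O^*(\alpha^2)$ over those points.

The contents of the input cells contribute $O^*(\alpha^5)$. After the hit tests we can be more precise. If $S$ is the current clock, then $w_v=\bar w_v(S)+O^*(\alpha)$ for each input cell. Their contribution is therefore $B_S+O^*(\alpha^5)\|z-\one_S\|+O^*(\alpha^6)$. Lemma~\ref{lem:moments}(b) now yields
\begin{equation}\label{eq:step}
\|z^+-\nabla P_0(z)\|\le\vartheta\|z-\one_S\|+\nu,\qquad
\nu=\begin{cases}O^*(\alpha^5)&\text{at the nodes of the hit tests},\\O^*(\alpha^6)&\text{at all later nodes}.\end{cases}
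\end{equation}
If $z^+$ lies in the box, all readings in the next lookup step are close to zero. By \eqref{eq:tail} that step changes the state by $e^{-\Omega(d)}$, and we include this change in $\nu$.

\paragraph{Waiting.} Suppose that node $m$ is entered with $\|z-\one_{S_{m,0}}\|\le\frac1{4\Lambda}$. This is true for the initial node. Write $z=\one_S+\zeta$, where $S$ is the current clock. By (G1), (G2), Taylor's theorem and \eqref{eq:step}, the deviation $\zeta^+$ from the next clock satisfies
\[
\|\zeta^+\|\le\Lambda\|\zeta\|^2+\vartheta\|\zeta\|+\nu\le\tfrac12\|\zeta\|+\nu .
\]
After $d$ steps the deviation is $O^*(\nu)$. Here and below, $O^*(\nu)$ means $O^*(\alpha^5)$ or $O^*(\alpha^6)$ according to the case in \eqref{eq:step}. At a final node, the next step gives $\delta z=\hat q_j+O^*(\alpha^6)$, and this is step $L$. At any other node, with cell $v$, the address step gives
\[
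z=\rho_m\hat v/\delta+\one_{S_{m,d+1}}+O^*(\nu).
\]

\paragraph{The probe.} Distinct points satisfy $\ip{\hat v'}{\hat v}\le1-2/d$. So \eqref{eq:tail} applies to all readings except $u_v$, and
\[
u_v=u_m^\circ+\gamma(w_v-\theta_m)+O^*(\nu).
\]
Write $\tilde\omega_v=\omega_v(1+\ell)$. By \eqref{eq:radius}, the lookup adds $-\rho_m(1+\ell)k(u_v)/k(u_m^\circ)=:-\rho_m+\Delta$ to $w_v$. It leaves $z=\one_{S_{m,d+1}}+\Delta\hat v/\delta+O^*(\nu)$. Expanding $k$ around $u_m^\circ$ gives
\begin{equation}\label{eq:signal}
-\Delta/\rho_m=\ell+(1+\ell)\Big(\frac{r\gamma}{1+u_m^\circ}(w_v-\theta_m)+O^*(\nu)\Big).
\end{equation}
There are three cases.
\begin{itemize}[leftmargin=1em,itemsep=1pt,topsep=2pt]
\item In a label test, $\ell=\alpha^3Yf(v)+O(\alpha^4)$ by \eqref{eq:eff}. Hence $\alpha^3/2\le|\ell|\le4\alpha$, while the second term of \eqref{eq:signal} is $O^*(\alpha^4)$.
\item In a hit test, a touch or a read, $\ell=O(\alpha^6)$. By \eqref{eq:contents}, and since all radii exceed $0.9$, the number $w_v-\theta_m$ has the sign of the outcome and absolute value at least $\frac14$. Its term in \eqref{eq:signal} has size at least $\alpha^4$, and the rest is $O^*(\alpha^5)$.
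\item In a comparison with $i$, $\ell=O(\alpha^7)$ and $w_v-\theta_m=\alpha(i-\ip vx-\iota_v)$. This has the sign of the outcome and absolute value at least $\alpha/4$. Its term has size at least $\alpha^5$, and the rest is $O^*(\alpha^6)$.
\end{itemize}
In every case (I2) holds, $-\Delta$ has the sign of the outcome, and $\nu\le O^*(\alpha)|\Delta|$.

\paragraph{Amplifying.} Write $z=\one_S+t\bar v+\zeta$ with $\zeta\perp\bar v$. Just after the probe, $t$ equals $t_0=-\Delta/(\delta\sqrt d)+O^*(\nu)$. So $t_0$ has the sign of the outcome, $|t_0|=O^*(\alpha)$, and $\nu\le O^*(\alpha)|t_0|$. By symmetry assume that $t_0>0$. We show that the conditions
\begin{equation}\label{eq:inv}
t_0\le t\le1.1,\qquad\|\zeta\|\le\min\{2\sqrt d\,t,\ 10\vartheta\},
\end{equation}
which hold just after the probe, are preserved.

At $\one_S+t\bar v$ the gradient of $P_0$ is $\one_{S'}+\pi(t)\bar v$, where $S'$ is the next clock and $\pi(t)=(3t-t^3)/2$. The Hessian there is $\frac{1-t^2}2(\bar v\bar v^\top-I_4)$, where $I_4$ is the projection on the first four coordinates. It preserves $\bar v^\perp$ and has norm at most $\frac12$ on that space. Since $\|\bar v\|=2$, Taylor's theorem and \eqref{eq:step} give
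\[
|t^+-\pi(t)|\le\mathcal E/2,\qquad\|\zeta^+\|\le\|\zeta\|/2+\mathcal E,\qquad\text{where }\mathcal E=\vartheta(2t+\|\zeta\|)+\Lambda\|\zeta\|^2+\nu .
\]
By \eqref{eq:inv} and the choice of $\vartheta$, we have $\mathcal E\le\min\{t/100,\,4\vartheta\}$.

If $t\le\frac12$, then $1.3t\le t^+\le0.8$. If $\frac12\le t\le1.1$, the identity $1-\pi(t)=\frac12(1-t)^2(2+t)$ gives $|1-t^+|\le\frac58|1-t|+2\vartheta$, and also $0.8t\le t^+\le1+2\vartheta$. In both cases \eqref{eq:inv} is preserved. After $O(\log d)$ steps, and hence after all $d$ steps, $|1-t|\le6\vartheta$. The state is then within $22\vartheta$ of $\one_{S_{m,2d+1}}+\bar v$.

\paragraph{Branching.} The two brackets in the branch term vanish at $\one_{S_{m,2d+1}}\pm\bar v$, because $S^\pm$ avoid the first four coordinates. So $\nabla P_0(\one_{S_{m,2d+1}}\pm\bar v)=\one_{S^\pm}$. By \eqref{eq:step}, the branch step lands within $22\Lambda\vartheta+3\vartheta+\nu\le\frac1{4\Lambda}$ of the first clock of the correct successor. This is the entry condition assumed above, and all control steps started in the box. The induction is complete.

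Finally, $\|\delta z\|$ equals $1$ at the start, is at most $1+\delta\sqrt d+O^*(\nu)$ after an address step or the last step, and is at most $3\delta\sqrt d$ at other times. This proves Proposition~\ref{prop:machine}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:net}

After $\alpha$ we choose, in this order, a perturbation size $\mu$, a tolerance $\xi$, the dimension of the residual stream, the widths and the batch size, and the step size $\tau$. Let $\mathcal B=\{h:\|h\|^2\le1+1/r\}$.

\subsection{Wide gated MLPs}

A \emph{layer kernel} is a function $u\mapsto(A_1u+B_1)(A_2u+B_2)$ with nonnegative coefficients. Call a kernel \emph{shallow} if it is a composition of a constant number of layer kernels. Call it \emph{deep} if it is a positive multiple of $k$ or of $(k+b)^2$, with $0\le b\le1$. All nonzero coefficients and their inverses are assumed to be at most $\poly(d)$. Every kernel in \eqref{eq:kernels} is shallow or deep.

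\begin{lemma}[Gated MLPs Realize These Kernels]\label{lem:mlp}
Let $\kappa$ be shallow or deep, and let the input dimension and $1/\xi$ be at most $\poly(d)$. There is a Gaussian-initialized gated MLP $\phi$ of polynomial size, with nonzero variances between $1/\poly(d)$ and $\poly(d)$, such that the following holds with probability at least $1-4^{-d}$ for all $h,h'\in\mathcal B$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $|\ip{\phi(h)}{\phi(h')}-\kappa(\ip h{h'})|\le\xi$ and $\|\nabla_h\ip{\phi(h)}{\phi(h')}-\kappa'(\ip h{h'})h'\|\le\xi$.
\item For some $H=\poly(d)$, changing $h$ and the parameters by at most $t\le1/H$ changes $\phi(h)$ by at most $Ht$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $k$ is the layer kernel $(\frac{1+u}2)^2$ followed by $\log_2r-1$ squarings. So every $\kappa$ in the lemma is a composition of layer kernels, and we realize each of these by a layer of width $m$. For a small $\lambda>0$, let $W,b$ have variances $\lambda^2A_1,\lambda^2B_1$. Let $W',b'$ have variances $A_2,B_2$ divided by $m\lambda^2\sigma'(0)^2$.

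Each output coordinate then has the form $m^{-1/2}\sigma_\lambda(X_1(h))X_2(h)$. Here $\sigma_\lambda(t)=\sigma(\lambda t)/(\lambda\sigma'(0))$, and $X_1,X_2$ are independent Gaussian affine functions with covariances $A_i\ip h{h'}+B_i$. We have $\sigma_\lambda(t)=t+O(\lambda t^2)$ and $\sigma'_\lambda(t)=1+O(\lambda|t|)$.

Fix $h,h'$ and a unit tangent vector at $h$. Propagate all three through the layers, and follow their $3\times3$ Gram matrix. Given the earlier layers, each new entry is an average of $m$ i.i.d.\ variables. Each variable is bounded by $\poly(d)(1+\|X\|)^6$, where $X$ is a standard Gaussian vector of constant dimension. Truncate at $\|X\|\le m^{1/20}$ and apply Hoeffding's inequality. For $m$ a large polynomial, the average is within any prescribed inverse polynomial of its mean, except with probability $\exp(-m^{\Omega(1)})$.

The mean differs by at most $\lambda\,\poly(d)$ from its value for $\sigma_\lambda(t)=t$. That value is a polynomial in the previous Gram matrix. For two activations it is the layer kernel, and for an activation and the tangent it is the corresponding directional derivative.

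In the shallow case, errors grow by a factor $\poly(d)$ in each of a constant number of layers. In the deep case, the ideal inner products before the last layer are at most $(1+\frac1{2r})^r<2$. The entries that involve the tangent also stay bounded if we divide the tangent by a suitable constant at each layer. So each layer except the last multiplies errors by $O(1)$, and the total growth over $O(\log d)$ layers is polynomial. For $1/\lambda$ and $m$ large polynomials, this proves (a) for the fixed triple. We can apply the same argument to a coordinate tangent inserted at any hidden layer. It shows that the Jacobian at $h$ between any two layers has norm at most $\sqrt m\,\poly(d)$.

Except with probability $e^{-m}$, all weights are at most $\poly(d,m)$. On that event, a crude layer-by-layer bound makes all these quantities Lipschitz in the triple with constant $\exp(\poly(d)\log m)$, where the polynomial does not depend on $m$. A union bound over a net of size $\exp(\poly(d)\log m)$ then makes the estimates uniform, once $m$ is large enough.

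For (b), each layer has polynomially bounded first and second derivatives within distance one of its current input and parameters. Let $J_i$ be the Jacobian of layer $i$. The changes $D_i$ of the activations satisfy $D_{i}=J_iD_{i-1}+O(\poly(d)(t+\|D_{i-1}\|^2))$. All products of consecutive $J_i$ are polynomially bounded. Induction on $i$ gives $\|D_i\|\le\poly(d)\,t$ when $t$ is a small enough inverse polynomial.
\end{proof}

\subsection{The distribution and the hyperparameters}

Take $\Omega$ and $\omega$ from Proposition~\ref{prop:machine}. Put $\mu=\alpha^{12}$ and
\[
\cD'(v)=\frac{1-\mu\omega_v}{N+\mu}\qquad(v\in\Omega).
\]
This is a probability distribution because $\sum_v\omega_v=-1$. It is uniform up to a factor $1\pm1/d$.

The kernel of the head is $K(u)=\Gamma\,(k(u)+b)^2$, where $\Gamma$ and $b$ solve
\begin{equation}\label{eq:head}
K(1+\gamma)-\Gamma b^2=N+\mu,\qquad\Gamma b^2=(N+\mu)\,\mu\alpha^{10}.
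\end{equation}
The ratio of the two equations determines $b=\Theta(\alpha^{11})$, and then $\Gamma=\Theta(N)$. For $1\le l\le L$, the kernel of $\phi_l$ is $\Gamma'\kappa_l$, where
\[
\Gamma'=\frac{(N+\mu)^2}{\mu\,(1-2\eta)^2K'(1+\gamma)} .
\]
The kernel of $\phi_0$, as a function of $\hat x$, is $\gamma k$. The factor $1/\sqrt d$ is absorbed in the variances of its first layer. We realize all these kernels by Lemma~\ref{lem:mlp}.

Let the stream have dimension $n$, and let $E$ and $U$ have variances $1/(nd)$ and $1/n$. Write $e(x)$ for the initial value of $h_0$. Take $n$ to be a large multiple of $d/\xi^2$. The Johnson--Lindenstrauss lemma, applied to the $2^d$ vectors $(\hat x,\phi_0(x))$, and \eqref{eq:tail} give
\begin{equation}\label{eq:embed}
\ip{e(x)}{e(x')}=\ip{\hat x}{\hat x'}+\gamma\one[x=x']+O(\xi)\qquad\text{for all }x,x'\in\cX,
\end{equation}
except with probability $4^{-d}$. In particular $e(x)\in\mathcal B$.

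Finally, multiply the initial $W'$ and $b'$ in the last layer of each of $\phi_1,\dots,\phi_{L+1}$ by $\tau^{-1/2}$. For the analysis, we undo this factor and use $\tau^{-1/2}V_l$ and $\tau^{-1/2}a$ as variables in place of $V_l$ and $a$, keeping the same names. In these variables neither the network nor its initialization depends on $\tau$. SGD has step size $1$ on $V_l$ and $a$, and step size $\tau$ or $\tau^2$ on every other parameter. None of the hyperparameters depends on the procedure.

\subsection{The two steps}

Fix $f$ and put $\bar y_v=(1-2\eta)f(v)$. Take the batch size to be a large multiple of $d/\xi^2$. By Hoeffding's inequality, except with probability $4^{-d}$, the following holds for both batches and all $v\in\Omega$. The batch averages of $\one[x=v]$ and $y\one[x=v]$ are within $\xi$ of $\cD'(v)$ and $\cD'(v)\bar y_v$.

The total failure probability so far is at most $(L+4)4^{-d}\le2^{-d}$. From here on the argument is deterministic. We write $\approx$ for equality up to $\xi$ times a polynomial fixed before $\xi$. Such errors can be made smaller than any earlier inverse polynomial.

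\paragraph{Step one.} Since $a=0$, only $a$ has a nonzero gradient. It becomes the batch average of $y\,\phi_{L+1}(e(x))$. Put $F(h)=\ip a{\phi_{L+1}(h)}$. By Lemma~\ref{lem:mlp}(a), on $\mathcal B$ we have
\begin{equation}\label{eq:F}
F(h)\approx\sum_{v\in\Omega}\cD'(v)\bar y_vK(\ip{e(v)}h),
\end{equation}
and the same holds for the gradients of the two sides. By \eqref{eq:tail} and \eqref{eq:embed}, we have $K\approx\Gamma b^2$ and $K'\approx0$ at the inner product of two distinct embedded points. Using \eqref{eq:head}, for $v\in\Omega$ we get
\begin{align}
\bar y_v-F(e(v))&\approx\mu\Big(\omega_v\bar y_v-\alpha^{10}\sum_{v'\in\Omega}(1-\mu\omega_{v'})\bar y_{v'}\Big),\label{eq:res}\\
\nabla F(e(v))&\approx\cD'(v)\,\bar y_v\,K'(1+\gamma)\,e(v).\label{eq:back}
\end{align}

\paragraph{Step two.} All $V_l$ are still zero. So on the input $v$, the stream equals $e(v)$ at every block, and the gradient of the output with respect to $V_l$ is $\nabla F(e(v))\,\phi_l(e(v))^\top$. After the step, $V_l$ is the batch average of
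\[
\big(y-F(e(x))\big)\,\nabla F(e(x))\,\phi_l(e(x))^\top .
\]
We multiply \eqref{eq:res} by \eqref{eq:back} and use $f(v)^2=1$. By the choice of $\Gamma'$, for all $h\in\mathcal B$,
\begin{equation}\label{eq:block}
V_l\phi_l(h)\approx\sum_{v\in\Omega}\tilde\omega_v\,\kappa_l(\ip{e(v)}h)\,e(v),
\end{equation}
where
\[
\tilde\omega_v=(1-\mu\omega_v)^2\Big(\omega_v-\alpha^{10}f(v)\sum_{v'\in\Omega}(1-\mu\omega_{v'})f(v')\Big)=\omega_v-\alpha^{10}Yf(v)+O(\mu).
\]
Thus \eqref{eq:eff} holds.

The parameters inside $\phi_1,\dots,\phi_L$ have zero gradient in both steps. The gradients of $E$, $U$ and the parameters of $\phi_0$ and $\phi_{L+1}$ are bounded by a polynomial independent of $\tau$, by Lemma~\ref{lem:mlp}(b). Choose $\tau$ so small that, again by Lemma~\ref{lem:mlp}(b), their updates change $h_0$ on $\cX$ and $\phi_{L+1}$ on $\mathcal B$ by at most $\xi$. Including the second update of $a$, the trained network satisfies
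\begin{equation}\label{eq:out}
\NN(x)\approx F(h_L)+\sum_{v\in\Omega}\cD'(v)\big(\bar y_v-F(e(v))\big)K(\ip{e(v)}{h_L})\qquad\text{whenever }h_L\in\mathcal B.
\end{equation}

\subsection{The forward pass of the trained network}

Fix any $x\in\cX$. Define $(z,w)$ by the updates of Definition~\ref{def:run}, using the numbers $u_v=\ip{e(v)}{h_{l-1}}$ at step $l$. We show by induction that these are valid readings and that $h_l\in\mathcal B$. Both statements hold at the start by \eqref{eq:embed}. If they hold through step $l$, then \eqref{eq:block} and the definition of the updates give
\[
h_l\approx e(x)+\sum_v\big(w_v-\one[v=x]\big)e(v),\qquad\delta z=\hat x+\sum_v\big(w_v-\one[v=x]\big)\hat v .
\]
Proposition~\ref{prop:machine} bounds $z$ and $w$ up to this step. Hence \eqref{eq:embed} gives
\[
\ip{e(v)}{h_l}\approx\delta\ip{\hat v}z+\gamma w_v,\qquad\|h_l\|^2\approx\|\delta z\|^2+\gamma\big(\|w\|^2+\one[x\notin\Omega]\big).
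\]
For small $\xi$, the first relation shows that the next readings are valid. The second shows that $\|h_l\|^2\le(1+\frac1{3r})^2+O^*(\alpha^4)\le1+\frac1r$. This completes the induction.

By Proposition~\ref{prop:machine}, $\ip{e(q_j)}{h_L}=1+O^*(\alpha^4)$, and \eqref{eq:tail} applies to $\ip{e(v)}{h_L}$ for every other $v\in\Omega$. Substituting \eqref{eq:head}, \eqref{eq:F} and \eqref{eq:res} into \eqref{eq:out} gives
\[
\NN(x)\approx(1-2\eta)\big(f(q_j)+O^*(\alpha^4)\big).
\]
Since $1-2\eta\ge d^{-c}$, for small $\xi$ this has the sign of $f(q_j)=\Pi^f(x)$. \qed

\section{Proofs of the Learning Results}\label{app:learn}

A procedure can always be padded with unused queries, so Theorem~\ref{thm:main} applies to all procedures of size at most $d^c$.

\begin{proof}[Proof of Corollary~\ref{cor:fpds}]
If $f$ is constant, every procedure has $\Pi^f=f$. Otherwise choose queries with $f(q_1)=1$ and $f(q_2)=-1$. Let $\Pi$ compute $f(x)$ from its circuit and output $1$ or $2$ accordingly. Then $\Pi^f=f$, and Theorem~\ref{thm:main} applies.
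\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dspac}]
Draw the list and the random bits of the learner. Independently draw $n_0=\lceil64/\varepsilon^2\rceil$ validation points from $\cD$. Let $q_1,q_2,\dots$ be the distinct points among all those drawn. For a vector $b$ of labels of these points, let $A(b)$ be the hypothesis that the learner outputs on its own part of $b$. If it fails or exceeds its time bound, use the value $+1$.

Given $(x,b)$, the circuit $\Pi$ forms the two hypotheses $A(b)$ and $-A(-b)$. It selects one with the fewest disagreements with $b$ on the validation sample. It then outputs an index $j$ such that $b_j$ equals the value of the selected hypothesis at $x$, or $j=1$ if there is no such index. This is a procedure of polynomial size, and it does not depend on $f$. Let $\cM$ be the law of the distribution $\cD'$ that Theorem~\ref{thm:main} assigns to it.

Fix $f\in\cF$, and let $b^*$ be the vector of true labels. Put $h_+=A(b^*)$ and $h_-=-A(-b^*)$. The circuit receives $b=f(q_1)b^*$, so its two hypotheses are $f(q_1)h_+$ and $f(q_1)h_-$ in some order. If $b^*$ contains both signs, then $\Pi^f$ is one of $h_+,h_-$ with the smallest validation error. Otherwise $\Pi^f$ is a constant with no validation error.

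In both cases $\Pi^f$ has validation error at most that of $h_+$. It also belongs to the set $\{h_+,h_-,+1,-1\}$, which does not depend on the validation sample. For each of these four functions, the validation error differs from $\err$ by at most $1/(2\sqrt{n_0})$ in expectation. Therefore
\[
\E\,\err(\sign\NN)\le\E\,\err(h_+)+\frac4{\sqrt{n_0}}+2^{-d}\le\inf_{h\in\cH}\err(h)+2\varepsilon .
\]

For the second part, use the fixed list and no validation points. The circuit receives the labels of $f(q_1)f\in\cH$, so the learner recovers this function exactly. Let $\Pi$ output an index $j$ with $b_j=f(q_1)f(x)$. Such an index exists if both signs occur among the labels. If all labels are equal, then $f$ agrees on the list with a constant function in $\cH$. Exact identification forces $f$ to be that constant, and $j=1$ works. So $\Pi^f=f$, and the procedure depends on neither $f$ nor $\cD$.
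\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
We apply Theorem~\ref{thm:dspac} to known polynomial-time non-adaptive learners for noiseless labels. Decision trees of depth $O(\log d)$ have a randomized one under every distribution \cite{bshouty18}, and polynomial-size DNFs have one under the uniform distribution \cite{feldman07}. The class of $O(\log d)$-juntas has a deterministic exact one \cite{bc16}, and it contains the constants and is closed under negation. These three results are also recorded in \cite[Appendix~F]{pds}.

For sparse functions, the Goldreich--Levin algorithm has a non-adaptive form that lists all Fourier coefficients of magnitude at least $\theta$ in time $\poly(d,1/\theta)$, with high probability \cite{gl89,feldman07}. Suppose that $f$ has $t$ nonzero coefficients, and take $\theta=\sqrt{\varepsilon/(4t)}$. The omitted coefficients have total squared mass at most $\varepsilon/4$. A polynomial-size uniform sample, drawn in advance, estimates the listed coefficients to total squared error $\varepsilon/4$. The sign of the resulting polynomial then has error at most $\varepsilon/2$. Making the failure probability at most $\varepsilon/2$ gives expected error at most $\varepsilon$.
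\end{proof}

\end{document}
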